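# Approximate Cross-validation for the Graphical Lasso: Optimal Model Selection for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal approximate cross-validation (ProxACV) replaces each leave-one-out refit by one proximal Newton step. Its known guarantees compare it with exact cross-validation (CV) under strong convexity. They do not show that the selected model is nearly the best one available. They also do not cover the graphical Lasso, on which the speed of the method was demonstrated. For $n$ Gaussian observations in $p$ dimensions, we prove three results. (i) If $\operatorname{polylog} n\le p\le n/\operatorname{polylog} n$, the graphical Lasso tuned by ProxACV has Kullback–Leibler loss within a factor $1+o(1)$ of the best loss on the entire regularization path. This holds uniformly over all positive definite covariance matrices. (ii) The upper limit on $p$ cannot be relaxed beyond logarithms: ProxACV can choose the wrong model when $p$ is proportional to $n$, and it is unbounded below when $p>n$. (iii) Exact refitting on only $(1+n/p)\operatorname{polylog} n$ folds also selects optimally. This extends to $p>n$ among candidates whose operator norm is not too large.

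## 1 Introduction

The purpose of tuning a regularization parameter $\lambda$ is to predict nearly as well as the best value of $\lambda$ would. A tuning rule is *asymptotically optimal* if the ratio of its loss to the best attainable loss tends to one. Stone (1984) and Li (1987) established this property for cross-validated kernel density estimators and linear smoothers. Their arguments use the linearity of these estimators, which non-smooth penalties destroy.

Wilson, Kasy and Mackey (2020) introduced ProxACV to make leave-one-out tuning affordable for such penalties. Under strong convexity, they showed that ProxACV and CV select estimators within $O(1/\sqrt n)$ of each other. That distance has the same order as the estimation error, so optimality does not follow. Their speed experiments use the graphical Lasso (Yuan and Lin, 2007; Friedman et al., 2008), whose objective is not strongly convex, and they observed the approximation deteriorate at small $\lambda$. To our knowledge, asymptotic optimality for the high-dimensional graphical Lasso has been open even for exact CV.

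This paper makes three contributions.

- We prove a *model assessment* guarantee for Gaussian precision matrix estimation with any nonnegative convex penalty that vanishes at zero. Leave-one-out CV estimates the Kullback–Leibler loss with small *relative* error, uniformly in $\lambda$, even when most folds are dropped.
- We prove *optimal model selection* for the graphical Lasso, by both CV and ProxACV. When $\operatorname{polylog} n\le p\le n/\operatorname{polylog} n$, this requires no sparsity, eigenvalue or incoherence condition and no restriction on $\lambda$.
- We identify *failure modes* of ProxACV that begin when $p$ is proportional to $n$.

**Notation.** We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices. Let $L=\log n$. In probabilistic statements, $n$ exceeds an absolute constant and $2\le p\le n^2$. The letter $c$ denotes a sufficiently large absolute constant, which we do not optimize.

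## 2 Cross-validation for Penalized Precision Matrix Estimation

Let $z_1,\dots,z_n$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and let $S=\frac1n\sum_iz_iz_i^\top$. The loss is
$$\ell(z,\Theta)=z^\top\Theta z-\log\det\Theta ,$$
with value $+\infty$ unless $\Theta\succ0$. The regularizer $\pi$ is a finite, nonnegative, convex function on symmetric matrices with $\pi(0)=0$. The full-data fit $\hat\Theta(\lambda)$ and the leave-one-out fit $\hat\Theta_{-i}(\lambda)$ minimize, respectively,
$$F(\Theta)=\frac1n\sum_{j=1}^n\ell(z_j,\Theta)+\lambda\pi(\Theta),\qquad F_{-i}(\Theta)=F(\Theta)-\frac1n\ell(z_i,\Theta).$$
The *graphical Lasso* takes $\pi(\Theta)=\sum|\Theta_{ab}|$, summed either over all entries or over the off-diagonal entries.

We judge a fit by its excess prediction loss,
$$D(\lambda)=\operatorname{tr}(\Sigma\hat\Theta(\lambda))-\log\det(\Sigma\hat\Theta(\lambda))-p .$$
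This is twice the Kullback–Leibler divergence from the true law to the fitted law. The training and CV errors are
$$\mathbf{TE}(\lambda)=\frac1n\sum_{i=1}^n\ell(z_i,\hat\Theta(\lambda)),\qquad \mathbf{CV}(\lambda)=\frac1n\sum_{i=1}^n\ell(z_i,\hat\Theta_{-i}(\lambda)).$$

## 3 Approximating Cross-validation with Few Folds

One way to reduce the cost of CV is to evaluate only $m\le n$ folds, as Magnusson et al. (2019) do for Bayesian models. Define
$$\mathbf{CV}_m(\lambda)=\frac1m\sum_{i=1}^m\ell(z_i,\hat\Theta_{-i}(\lambda)),\qquad \bar\ell_m=\frac1m\sum_{i=1}^m\ell(z_i,\Sigma^{-1}).$$
Exact CV is the case $m=n$. The offset $\bar\ell_m$ does not depend on $\lambda$ and so does not affect selection.

### 3.1 Optimizer Comparison

We compare fits using the affine-invariant divergence
$$B(\Theta,\Theta')=\operatorname{tr}(\Theta^{-1}\Theta')+\operatorname{tr}(\Theta'^{-1}\Theta)-2p .$$
The next lemma, proved in App. A, adapts the optimizer comparison arguments of Wilson et al. (2020) to this divergence. It involves no curvature constant.

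**Lemma 1** (Optimizer comparison). *Let $O_i=\ell(z_i,\hat\Theta_{-i})-\ell(z_i,\hat\Theta)$.*

*(a) $\operatorname{tr}(S\hat\Theta)\le p$.*

*(b) Both $(n-1)B(\hat\Theta,\hat\Theta_{-i})$ and $n\{F_{-i}(\hat\Theta)-F_{-i}(\hat\Theta_{-i})\}$ are at most $O_i$.*

*(c) If $0<\lambda'<\lambda\le(1+\gamma)\lambda'$ and $\gamma\le1/(8p)$, then each of the $n+1$ fits moves by $\sqrt B\le8p\gamma$ between $\lambda'$ and $\lambda$.*

### 3.2 Model Assessment

Let $K(\lambda)=\max\{1,\|\Sigma^{1/2}\hat\Theta(\lambda)\Sigma^{1/2}\|\}$. We always have $K(\lambda)\le2+2D(\lambda)$.

**Theorem 2** ($\mathbf{CV}_m$ assessment error). *Let $\Lambda$ satisfy Assump. 1 below, and put*
$$\varepsilon(\lambda)^2=\Big(1+\frac{p}{\sqrt{nD(\lambda)}}\Big)\Big(\frac1{nD(\lambda)}+\frac{K(\lambda)}n\Big)+\frac{K(\lambda)}{mD(\lambda)} .$$
*For every $\Sigma$ and $\pi$, with probability at least $1-1/n$,*
$$|\mathbf{CV}_m(\lambda)-\bar\ell_m-D(\lambda)|\le L^c\,\varepsilon(\lambda)\,D(\lambda)$$
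*for all $\lambda\in\Lambda$ such that $L^c\varepsilon(\lambda)\le1$.*

This result, proved in App. B, needs one condition on the range of penalties.

**Assumption 1** (Search range). The set $\Lambda\subseteq[0,\infty)$ is deterministic, and $\Lambda\setminus\{0\}$ is covered by $n^4$ intervals of the form $[x,2x]$. Almost surely, all fits exist throughout $\Lambda$.

For the graphical Lasso, the fits exist for all $\lambda>0$, and also at $\lambda=0$ if $p<n$.

Relative error is what selection requires, because $D(\lambda)$ can be as small as order $p/n$. The worst-case effect of one observation on a whitened fit is also of order $p/n$. Bounds based on worst-case stability are therefore too weak. Our proof bounds the stability of a fit in terms of its own loss.

### 3.3 Model Selection

We show that every graphical Lasso fit has loss at least a constant times $\min\{1,p/n\}$, whatever $\Sigma$ is. This turns Thm. 2 into the following oracle inequality, proved in App. C.

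**Theorem 3** ($\mathbf{CV}_m$ selection error). *Consider the graphical Lasso under Assump. 1. For $\bar K\ge1$, put*
$$\eta_m^2=\frac1{\sqrt p}+\frac{1+n/p}{m}+\frac{\bar K}n+\frac{p\sqrt{\bar K}}{n^{3/2}},$$
*and suppose $L^c\eta_m\le1$. For every $\Sigma$, the following holds with probability at least $1-c/n-c/p$. If $\hat\Lambda\subseteq\Lambda$ is any data-dependent set on which $K(\lambda)\le\bar K$, then every minimizer $\hat\lambda$ of $\mathbf{CV}_m$ over $\hat\Lambda$ satisfies*
$$D(\hat\lambda)\le(1+L^c\eta_m)\inf_{\lambda\in\hat\Lambda}D(\lambda).$$

Thus $(1+n/p)\operatorname{polylog}n$ refits suffice.

When $p\le n/\operatorname{polylog}n$, Lemma 1(a) gives $K(\lambda)\le2p$ with high probability, and we may take $\hat\Lambda=\Lambda$. For larger $p$, one can retain the candidates with $\|\hat\Theta(\lambda)\|\le\rho$ and use $\bar K=\max\{1,\rho\|\Sigma\|\}$. If $p\asymp n$, then $\bar K$ may be as large as $n/\operatorname{polylog}n$. If $\bar K$ is bounded, then $p$ may be as large as $n^{3/2}/\operatorname{polylog}n$. We do not know whether this screening is necessary.

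Van der Laan et al. (2004) proved optimality of likelihood CV for finite lists of densities bounded away from zero and infinity. Their validation sets must grow, which excludes leave-one-out. Liu and Luo (2015) obtained rates for a column-wise precision estimator tuned by sample splitting, and Chetverikov et al. (2021) obtained rates for the $K$-fold cross-validated regression Lasso. Both assume sparsity, and neither gives leading constant one. Lyu et al. (2024, 2026) study exact and approximate CV for graph recovery, which is a different target from prediction.

## 4 Proximal ACV

Let $\tilde\Theta_{-i}(\lambda)$ minimize $\lambda\pi$ plus the second-order Taylor expansion of $\frac1n\sum_{j\ne i}\ell(z_j,\cdot)$ at $\hat\Theta(\lambda)$. The criterion of Wilson et al. (2020) is
$$\mathbf{ProxACV}(\lambda)=\frac1n\sum_{i=1}^n\ell(z_i,\tilde\Theta_{-i}(\lambda)).$$

### 4.1 Model Assessment

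The following deterministic bound is proved in App. D. The proof uses local coordinates, as in the proximal Newton analysis of Tran-Dinh et al. (2015).

**Proposition 4** (ProxACV–CV assessment error). *Let $\tau=\max_iz_i^\top\hat\Theta(\lambda)z_i$. If $\tau+\sqrt p\le(n-1)/4$, then*
$$|\mathbf{ProxACV}(\lambda)-\mathbf{CV}(\lambda)|\le\frac{\tau+\sqrt p+1}{n-1}\,\{\mathbf{CV}(\lambda)-\mathbf{TE}(\lambda)\}.$$

For the graphical Lasso, we show that the right side is at most $(p/n)D(\lambda)$ up to logarithms on the relevant part of the path. Even with bounded curvature constants, the bound of Wilson et al. has order $p^3/n^2$ here. That is negligible against a loss of $p/n$ only when $p\ll\sqrt n$.

### 4.2 Model Selection

We can now state the main result, proved in App. E.

**Theorem 5** (ProxACV selection error). *Consider the graphical Lasso. Put $\eta=p^{-1/4}+\sqrt{p/n}$ and suppose $L^c\eta\le1$. For every $\Sigma\succ0$, with probability at least $1-c/p$, every minimizer $\hat\lambda$ of $\mathbf{ProxACV}$ over $[0,\infty)$ satisfies*
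$$D(\hat\lambda)\le(1+L^c\eta)\inf_{\lambda\ge0}D(\lambda).$$
*The same holds for every minimizer of $\mathbf{CV}$.*

The benchmark is the best full-data fit for the observed sample, and there is no additive remainder. The precision matrix may be dense and arbitrarily ill-conditioned. The criterion may have many local minima.

Lian (2011) and Vujačić et al. (2015) proposed other leave-one-out approximations for this problem and evaluated their prediction loss by simulation. High-dimensional guarantees for approximate leave-one-out, including those of Rad and Maleki (2020), Auddy et al. (2024) and Bellec (2026), concern losses that depend on one linear predictor. They bound additive error and do not cover the log-determinant loss.

### 4.3 Failure Modes

A single Newton step stops being sufficient when $p$ is proportional to $n$. Both results below are proved in App. F.

**Proposition 6.** *Let $p$ be even with $p/n\to\gamma\in(0,1)$. Use the off-diagonal graphical Lasso with $\Lambda=\{0,n\}$. There are covariance matrices with bounded condition number for which the ProxACV minimizer has $D(\hat\lambda)/\min_\Lambda D$ converging in probability to a constant greater than one.*

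In this example $K(\lambda)$ is bounded in probability, so CV is optimal by Thm. 3. When $p>n$, the failure is deterministic.

**Proposition 7.** *Let $p>n\ge5$. For every dataset in which $S$ has a positive diagonal, the graphical Lasso satisfies $\mathbf{ProxACV}(\lambda)\to-\infty$ and $D(\lambda)\to\infty$ as $\lambda\downarrow0$.*

Hence, for $p>n$, ProxACV prefers arbitrarily poor fits to any fixed candidate once the search includes small enough penalties.

## References

- Auddy, A., Zou, H., Rahnama Rad, K., and Maleki, A. (2024). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. *AISTATS*.
- Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
- Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
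- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Chetverikov, D., Liao, Z., and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* 49.
- Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Friedman, J., Hastie, T., and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.
- Lian, H. (2011). Shrinkage tuning parameter selection in precision matrices estimation. *J. Statist. Plann. Inference* 141.
- Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135.
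- Lyu, Z., Kolar, M., and Aragam, B. (2026). Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.
- Lyu, Z., Tai, W. M., Kolar, M., and Aragam, B. (2024). Inconsistency of cross-validation for structure learning in Gaussian graphical models. *AISTATS*.
- Magnusson, M., Andersen, M. R., Jonasson, J., and Vehtari, A. (2019). Bayesian leave-one-out cross-validation for large data. *ICML*.
- Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82.
- Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12.
- Tran-Dinh, Q., Kyrillidis, A., and Cevher, V. (2015). Composite self-concordant minimization. *JMLR* 16.
- Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.
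- van der Laan, M. J., Dudoit, S., and Keleş, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* 3.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vujačić, I., Abbruzzo, A., and Wit, E. (2015). A computationally fast alternative to cross-validation in penalized Gaussian graphical models. *J. Stat. Comput. Simul.* 85.
- Wilson, A., Kasy, M., and Mackey, L. (2020). Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*.
- Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* 94.
- Yuan, X.-T. and Li, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*.

## A Proof of Lemma 1: Optimizer comparison

### A.1 Conventions and basic inequalities

Unless stated otherwise, we replace $z$ by $\Sigma^{-1/2}z$ and $\Theta$ by $\Sigma^{1/2}\Theta\Sigma^{1/2}$. This makes $\Sigma=I$, shifts $\ell$ by a constant, and preserves $B$ and the conditions on $\pi$. Write
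$$\Theta_0=\hat\Theta,\quad\Theta_i=\hat\Theta_{-i},\quad B_i=B(\Theta_0,\Theta_i),\quad\xi_i=z_iz_i^\top-I,\quad\kappa(\Theta)=\max\{1,\|\Theta\|\}.$$
Let $D(\Theta)=\operatorname{tr}\Theta-\log\det\Theta-p$ and $D_j=D(\Theta_j)$. Then
$$\ell(z_i,\Theta)-\ell(z_i,I)=D(\Theta)+\langle\xi_i,\Theta-I\rangle. \tag{1}$$
The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le L^CY$.

Decompose $\Theta-I=M+N$, where $N=(\Theta-2I)_+$ is the positive spectral part. The inequality $\theta-1-\log\theta\ge(\theta-1)^2/(2\max\{1,\theta\})$ gives
$$\|\Theta-I\|_F^2\le2\kappa D,\quad\kappa\le2+2D,\quad\|M\|_F^2\le4D,\quad\operatorname{tr}N\le2D,\quad\operatorname{rank}N\le4D. \tag{2}$$

Next let $\Theta'=\Theta^{1/2}(I+E)\Theta^{1/2}\succ0$. Then $B=B(\Theta,\Theta')=\sum_e e^2/(1+e)$, summed over the eigenvalues of $E$. Hence $\|E\|_F^2\le B(1+\|E\|_F)$, and
$$\|E\|_F\le\sqrt B+B,\qquad\|\Theta'-\Theta\|_F\le\kappa(\Theta)(\sqrt B+B). \tag{3}$$
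We also have $D(\Theta')-D(\Theta)=\langle\Theta-I,E\rangle+D(I+E)$, with $0\le D(I+E)\le B$. The part of $E$ with eigenvalues at most $1$ has squared Frobenius norm at most $2B$. The remaining part has trace at most $2B$. Therefore
$$|D(\Theta')-D(\Theta)|\le2\sqrt{\kappa(\Theta)D(\Theta)B}+3\kappa(\Theta)B. \tag{4}$$

We use the following standard facts (Burkholder, 1988; Janson, 1997; Vershynin, 2018). Here $q\ge2$, and the $L^q$ norm of a random matrix is that of its Frobenius norm.

- A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_q\le q\|f\|_2$.
- Hilbert-valued martingale differences satisfy $\|\sum d_j\|_q\le q(\sum\|d_j\|_q^2)^{1/2}$.
- A $1$-Lipschitz function of a standard Gaussian vector has variance at most one and deviates from its mean by $x$ with probability at most $2e^{-x^2/2}$. On the unit sphere of $\mathbb R^n$, it deviates from its median by $Cx/\sqrt n$ with at most that probability.
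- If $p\le n/100$, the event $\mathcal W=\{\|S-I\|\le1/2\}$ has probability at least $1-2e^{-n/200}$.

### A.2 Proof of the lemma

Each objective has the form $f+\lambda\pi$, where $f(\Theta)=\langle S^\circ,\Theta\rangle-w\log\det\Theta$, $S^\circ\succeq0$, and $w\in\{1,1-1/n\}$. By first-order optimality, its minimizer $\Theta$ satisfies
$$(f+\lambda\pi)(\Theta')-(f+\lambda\pi)(\Theta)\ge wD(\Theta^{-1/2}\Theta'\Theta^{-1/2}). \tag{5}$$
The divergence on the right and its reverse add up to $B(\Theta,\Theta')$.

(a) For $s<1$ we have $\pi(s\Theta)\le\pi(\Theta)$, so $f(s\Theta)\ge f(\Theta)$. Letting $s\uparrow1$ gives $\langle S^\circ,\Theta\rangle\le wp$.

(b) Apply (5) to both terms of $O_i/n=\{F_{-i}(\Theta_0)-F_{-i}(\Theta_i)\}+\{F(\Theta_i)-F(\Theta_0)\}$.

(c) Let $\Theta,\Theta'$ be the fits at $\lambda,\lambda'$. Add (5) at $\lambda'$ to $\lambda'/\lambda$ times (5) at $\lambda$. The penalties cancel. By convexity of $f$, the proof of (a), and (3),
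$$wB\le\gamma\{f(\Theta)-f(\Theta')\}\le\gamma\|\Theta^{1/2}S^\circ\Theta^{1/2}-wI\|_F\|E\|_F\le2p\gamma(\sqrt B+B).$$
Since $w\ge1/2$, the claim follows. ∎

### A.3 Discretizing the path

Call $\lambda$ and $\lambda'$ *close* if each of the $n+1$ fits moves by $\sqrt B\le n^{-10}$ between them. Apply Lemma 1(c) with $\gamma=n^{-13}$. Under Assump. 1, there is a deterministic *net* in $\Lambda$, with at most $n^{18}$ points, such that every $\lambda\in\Lambda$ is close to a net point.

By (2)–(4), passing between close values:

- multiplies each fit by $1+O(n^{-10})$ in the semidefinite order;
- changes $D_0$ by $O(n^{-10}(1+D_0))$;
- changes $\ell(z_i,\Theta_i)$ by $O(n^{-10}(|z_i|^2\kappa(\Theta_i)+p))$.

## B Proof of Thm. 2: $\mathbf{CV}_m$ assessment error

Let $T_m=\frac1m\sum_{i\le m}\langle\xi_i,\Theta_i-I\rangle$. By (1),
$$|\mathbf{CV}_m-\bar\ell_m-D_0|\le\max_i|D_i-D_0|+|T_m|. \tag{6}$$
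We bound both terms at a fixed $\lambda$ and a fixed scale of the loss, then take a union bound.

### B.1 A moment inequality

The next lemma uses the dyadic decomposition of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019). See Yuan and Li (2023) for related bounds under $L^q$ stability.

**Lemma 8** (Leave-one-out sums). *Let $A$ be a permutation-invariant function of $n-1$ observations, taking values in symmetric matrices, with $\|A\|_F\le r$. Let $A_i$ be its value with $z_i$ omitted. For $q\ge2$,*
$$\Big\|\frac1m\sum_{i\le m}\langle\xi_i,A_i\rangle\Big\|_q\le\frac{Cqr}{\sqrt m}+Cq^2L\,\|A_1-A_2\|_q .$$

*Proof.* Split $[m]=\{1,\dots,m\}$ recursively into nearly equal halves, down to singletons. For a block $J$, let $J^+$ be its parent, and put $\xi_J=\sum_{i\in J}\xi_i$. Define $A_J=\mathbb E[A_i\mid z_j,\ j\notin J]$ for $i\in J$. By symmetry, this does not depend on the choice of $i$. Telescoping gives
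$$\sum_{i\le m}\langle\xi_i,A_i\rangle=\langle\xi_{[m]},A_{[m]}\rangle+\sum_{J\ne[m]}\langle\xi_J,A_J-A_{J^+}\rangle .$$
In each inner product the two factors are independent. By the Gaussian moment bound, the first has $L^q$ norm at most $Cqr\sqrt m$. The term indexed by $J$ has norm at most $Cq\sqrt{|J|}\,\|A_J-A_{J^+}\|_q$.

Revealing the observations in $J^+\setminus J$ one at a time writes $A_J-A_{J^+}$ as a sum of at most $2|J|$ martingale differences. Each is a conditional expectation of the change in $A_i$ when one observation is resampled. That change has the law of $A_1-A_2$. Hence $\|A_J-A_{J^+}\|_q\le Cq\sqrt{|J|}\,\|A_1-A_2\|_q$. Finally, $\sum_J|J|\le CmL$. ∎

### B.2 A first stability bound

Fix $\lambda$, and let $M_0,N_0$ be the parts of $\Theta_0-I$ in (2). There is an event $\mathcal E$ of probability at least $1-e^{-L^6}$ on which, for all $i$,
$$|z_i|^2\lesssim p,\qquad\|S-I\|_F\lesssim p/\sqrt n,\qquad|\langle\xi_i,\Theta_i-I\rangle|\lesssim\|\Theta_i-I\|_F, \tag{7}$$
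$$|z_i^\top Az_i-\langle S,A\rangle|\lesssim\|S^{1/2}AS^{1/2}\|_F\quad\text{for }A\in\{M_0,\Theta_0\}. \tag{8}$$

The bounds (7) follow from the Gaussian moment bound and the independence of $z_i$ and $\Theta_i$.

For (8), let $Z$ be the $n\times p$ data matrix. Multiplying $Z$ on the left by an independent uniform rotation preserves its law and leaves $S$, and hence $A$, unchanged. Each new row is $Z^\top u$, with $u$ uniform on the unit sphere. Write $u=g/|g|$ for a standard Gaussian vector $g$. The difference in (8) is $g^\top A^\circ g/|g|^2$, where $A^\circ$ is the traceless part of $ZAZ^\top$. Since $\|A^\circ\|_F\le n\|S^{1/2}AS^{1/2}\|_F$, the Gaussian moment bound gives (8).

Now fix numbers $R>0$ and $1\le K\le4+4R$, and define
$$b=\frac{R+p\sqrt{R/n}}n,\qquad b'=b+\frac{\sqrt R}n,\qquad\delta^2=\frac{b(1+KR)}{R^2}.$$
We use two large absolute constants $c_1<c_0$, chosen in that order. No exponent hidden in $\lesssim$ depends on $c_0$. Assume $\delta\le L^{-c_0}$. Considering $R<1$ and $R\ge1$ separately gives
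$$R\ge1/n,\qquad b\ge p/n^2,\qquad Kb'\le9\delta^2R,\qquad(K+\sqrt{KR})\sqrt b\le7\delta R. \tag{9}$$
Let $\mathcal G(a)=\{\Theta:D(\Theta)\le aR,\ \kappa(\Theta)\le aK\}$, where $1\le a\le2^{14}$.

Put $X=\max\{D_0,D_i,R\}$. Since $N_0\succeq0$, we have $-\langle\xi_i,N_0\rangle\le\operatorname{tr}N_0$. On $\mathcal E$, (1), (2), (7) and (8) therefore give
$$O_i\le D_i+|\langle\xi_i,\Theta_i-I\rangle|+\operatorname{tr}N_0+|\langle\xi_i,M_0\rangle|\lesssim X+(1+p/\sqrt n)\sqrt X .$$
By Lemma 1(b), $B_i\lesssim b'X/R$. If either $\Theta_0$ or $\Theta_i$ lies in $\mathcal G(a)$, then (4) and (9) give
$$X\le2aR+4aKB_i\le2aR+X/2.$$
Thus, on $\mathcal E$,
$$\Theta_0\in\mathcal G(a)\ \text{ or }\ \Theta_i\in\mathcal G(a)\quad\Longrightarrow\quad\max\{D_0,D_i\}\le4aR\ \text{ and }\ B_i\lesssim b'. \tag{10}$$

Our goal is to show that, with high probability, $\Theta_0\in\mathcal G(1)$ implies
$$|\mathbf{CV}_m-\bar\ell_m-D_0|\lesssim\delta R+\sqrt{KR/m}. \tag{11}$$

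### B.3 The case $b\ge L^{-c_1}$

Since $b\le\delta^2R^2$, we have $R\ge1$ and hence $b'\le2b$. Suppose $\Theta_0\in\mathcal G(1)$. By (2)–(4), (10) and $1\lesssim b$,
$$|D_i-D_0|+\|\Theta_i-I\|_F\lesssim\sqrt{KRb}+Kb\lesssim\delta R.$$
Now (6) and (7) prove (11) on $\mathcal E$, simultaneously for all such pairs $(R,K)$.

### B.4 The case $b<L^{-c_1}$

Here $R,K\le n$ and $b'\le b+\sqrt{b/n}$. Choose $c_1$ so that (10) gives $B_i\le1/4$. By (3), $\kappa(\Theta_0)$ and $\kappa(\Theta_i)$ then agree within a factor of two.

Let $\mathcal H(a)$ be the event that at least one of $\Theta_0,\dots,\Theta_n$ lies in $\mathcal G(a)$. For $a\le1024$, two applications of (10) show that on $\mathcal E\cap\mathcal H(a)$ all fits lie in $\mathcal G(16a)$ and $\max_iB_i\lesssim b'$.

**Lemma 9** (Localization). *Let $s\in\{2,4\}$, $a\le32$ and $n^{-2}\le\beta\le1$. Suppose $\max_iB_i\lesssim\beta$ on $\mathcal H(32a)$, outside an event of probability $Ce^{-L^{s+2}}$. Then on $\mathcal H(a)$, outside an event of probability $Ce^{-L^s}$,*
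$$|T_m|\lesssim\sqrt{KR/m}+(K+\sqrt{KR})\sqrt\beta .$$

*Proof.* Let $\chi(x)=\min\{1,(2-x)_+\}$ and
$$A_i=\chi\Big(\frac{D_i}{16aR}\Big)\,\chi\Big(\frac{\kappa(\Theta_i)}{16aK}\Big)\,(\Theta_i-I).$$
Then $\|A_i\|_F\le C\sqrt{KR}$, and $A_i=\Theta_i-I$ on $\mathcal E\cap\mathcal H(a)$.

Off $\mathcal H(32a)$, all $A_i$ vanish. On $\mathcal E\cap\mathcal H(32a)$, outside the exceptional event, compare $\Theta_1$ and $\Theta_2$ with $\Theta_0$ using (3) and (4). This gives
$$\|\Theta_1-\Theta_2\|_F\lesssim K\sqrt\beta,\qquad|D_1-D_2|\lesssim\sqrt{KR\beta}+K\beta .$$
Since $\min\{1,x+x^2\}\le2x$, the cutoff factors differ by $\lesssim\sqrt\beta+\sqrt{K\beta/R}$. Hence $\|A_1-A_2\|_F\lesssim(K+\sqrt{KR})\sqrt\beta$.

For $q=L^s$, the exceptional events add at most $Cne^{-L^2}\le\sqrt\beta$ to $\|A_1-A_2\|_q$. Apply Lemma 8 and Markov's inequality. ∎

We claim that
$$\max_iB_i\lesssim b\quad\text{on }\mathcal H(32),\text{ outside an event of probability }Ce^{-L^4}. \tag{12}$$
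Given (12), apply Lemma 9 with $a=1$, $s=2$ and $\beta=b$. Together with (4), (6) and (9), this proves (11) with failure probability $Ce^{-L^2}$.

**Proof of (12).** If $R\ge1$ or $p\ge\sqrt n$, then $b'\le2b$ and (10) suffices. Assume $R<1$ and $p<\sqrt n$. Then $K\le8$, and $\|S\|\lesssim1$ on $\mathcal E$. On $\mathcal E\cap\mathcal H(1024)$, all fits have bounded loss. They therefore lie in a fixed set $\mathcal C=\{C^{-1}I\preceq\Theta\preceq CI\}$.

Fix $S$ with $\Theta_0\in\mathcal C$. For symmetric $Y$, define
$$F_Y(\Theta)=F(\Theta)-\tfrac1n\{\langle Y,\Theta\rangle-\log\det\Theta\},\qquad g(Y)=F_Y(\Theta_0)-\min_{\mathcal C}F_Y .$$
The function $F_Y$ is strongly convex on $\mathcal C$ with an absolute constant. Its minimizer $\Theta_Y$ thus satisfies $\|\Theta_Y-\Theta_0\|_F\le C\sqrt{g(Y)}$, and
$$g(Y)-g(Y')\le\tfrac1n\langle Y-Y',\Theta_Y-\Theta_0\rangle\le\tfrac Cn\|Y-Y'\|_F\sqrt{g(Y)} .$$
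So $\sqrt g$ is $(C/n)$-Lipschitz. Put $g_i=g(z_iz_i^\top)$. When all fits lie in $\mathcal C$, strong convexity and Lemma 1(b) give
$$B_i\le Cg_i\le CO_i/n.$$

*The average of the $g_i$.* Since $g(\Theta_0^{-1})=0$, (7) gives $B_i\lesssim p^2/n^2$ on $\mathcal E\cap\mathcal H(1024)$. Apply Lemma 9 with $a=32$, $s=4$ and $m=n$. On $\mathcal H(32)$, outside an event of probability $Ce^{-L^4}$,
$$|T_n|\lesssim\sqrt{R/n}+p/n\lesssim p\sqrt{R/n}.$$
On the same event,
$$\frac1n\sum_iO_i=\frac1n\sum_iD_i-D_0+T_n-\langle S-I,\Theta_0-I\rangle\lesssim R+p\sqrt{R/n}=nb .$$
Hence $\min_ig_i\lesssim b$.

*The spread of the $g_i$.* Use the representation $z_i=Z^\top u$ from the proof of (8). Let $y(u)$ be the projection of $Z^\top u$ onto a ball of radius $L^C\sqrt p$, chosen so that the projection is inactive on $\mathcal E$. When $\|S\|\lesssim1$, the map $u\mapsto\sqrt{g(y(u)y(u)^\top)}$ has Lipschitz constant $\lesssim\sqrt{p/n}$. Its median depends only on $S$.

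By concentration on the sphere, all $\sqrt{g_i}$ lie within $\lesssim\sqrt p/n$ of this median, outside an event of probability $Ce^{-L^6}$. Therefore
$$\max_ig_i\lesssim\min_ig_i+p/n^2\lesssim b,$$
which proves (12). ∎

### B.5 Putting the pieces together

Take a union bound over the net in App. A.3 and the $O(L^2)$ dyadic pairs $(R,K)$ covered by App. B.4. The total failure probability is at most $1/n$.

Consider a net point with $\varepsilon\le L^{-c_0}/2$. Choose dyadic $R\in[D_0,2D_0)$ and $K\in[\kappa(\Theta_0),2\kappa(\Theta_0))$. Then $K\le4+4R$ and $\delta\le2\varepsilon$, so (11) bounds the error by $\lesssim\varepsilon D_0$.

Any $\lambda\in\Lambda$ with $L^c\varepsilon(\lambda)\le1$ has $D(\lambda)\ge1/n$. It is therefore close to such a net point, with $\varepsilon$ changed by at most a factor of two. At that point $\kappa(\Theta_i)\le C(1+D_0)$ by (2) and (10). By App. A.3, passing to $\lambda$ changes the error by $\lesssim n^{-7}D(\lambda)$. This is negligible because $\varepsilon\ge n^{-1/2}$. ∎

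## C Proof of Thm. 3: $\mathbf{CV}_m$ selection error

**Lemma 10** (Lower bound on the loss). *With probability at least $1-C/n-C/p$, every graphical Lasso fit satisfies $D(\lambda)\ge\frac1{32}\min\{1,p/n\}$.*

*Proof.* In the original coordinates, adding a small traceless diagonal matrix to $\hat\Theta$ leaves $\pi$ unchanged. After whitening, these directions form a deterministic subspace $U$ of dimension $k=p-1$. With $P_U$ the orthogonal projection onto $U$, optimality gives
$$P_U(\Theta_0^{-1}-I)=P_U(S-I)\quad\text{for every }\lambda .$$

The vectors $P_U\xi_i$ are independent and centered, with covariance twice the identity on $U$. They satisfy $\mathbb E\|P_U\xi_i\|_F^4\le Ck^2$. So $\|P_U(S-I)\|_F^2$ has mean $2k/n$ and variance at most $C(k^2/n^3+k/n^2)$. By Chebyshev's inequality, it is at least $k/n$ with the stated probability.

If $D_0<0.19$, all eigenvalues of $\Theta_0$ lie in $[1/2,2]$. Then (2) gives $k/n\le\|\Theta_0^{-1}-I\|_F^2\le16D_0$. ∎

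Work on the events of Lemma 10 and Thm. 2. Write $D,K$ for $D(\lambda),K(\lambda)$, where $\lambda\in\hat\Lambda$. By (2), $K/(mD)\le C(1+n/p)/m$. For the first term of $\varepsilon^2$ there are two cases.

- If $D\le1$, then $K\le4$. The term is at most $5\{(nD)^{-1}+p(nD)^{-3/2}\}\le C(p^{-1/2}+n^{-1}+pn^{-3/2})$.
- If $D>1$, then $1/D\le K$ and $K/\sqrt D\le2\sqrt{\bar K}$. The term is at most $2\bar K/n+4p\sqrt{\bar K}/n^{3/2}$.

Thus $\varepsilon\le C\eta_m$ on $\hat\Lambda$. Thm. 2 gives $|\mathbf{CV}_m-\bar\ell_m-D|\le xD$ there, with $x\lesssim\eta_m$. Enlarging $c$ ensures $x\le1/3$. Any minimizer then has loss at most $(1+x)/(1-x)\le1+3x$ times the infimum. ∎

## D Proof of Prop. 4: ProxACV–CV assessment error

Parametrize $\Theta=\Theta_0^{1/2}(I+E)\Theta_0^{1/2}$, and put
$$\varphi(E)=D(I+E),\qquad y_i=\Theta_0^{1/2}z_i,\qquad H_i=\frac{y_iy_i^\top-I}{n-1},\qquad w=1-\frac1n .$$
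Up to a constant, $F=\varphi+\psi$, where
$$\psi(E)=\langle\Theta_0^{1/2}S\Theta_0^{1/2}-I,E\rangle+\lambda\pi(\Theta).$$
The function $\psi$ is convex. It is minimized at $0$, because $F$ is and $\nabla\varphi(0)=0$. Moreover,
$$\ell(z_i,\Theta)-\ell(z_i,\Theta_0)=(n-1)\langle H_i,E\rangle+\varphi(E). \tag{13}$$
Hence $F_{-i}/w=\varphi+\psi/w-\langle H_i,\cdot\rangle$ up to a constant.

Let $P$ be the proximal map of $\psi/w$. It is firmly nonexpansive, and $P(0)=0$. Since $\nabla\varphi(E)=E-E^2(I+E)^{-1}$, the approximate and exact leave-one-out fits have coordinates
$$\tilde E_i=P(H_i),\qquad E_i=P\big(H_i+E_i^2(I+E_i)^{-1}\big). \tag{14}$$
The extra matrix in the second expression is positive semidefinite with trace $B_i$. Therefore $\|E_i-\tilde E_i\|_F\le B_i$.

The hypothesis gives $\|\tilde E_i\|_F\le\|H_i\|_F\le1/4$. By monotonicity of $\partial\psi$,
$$\frac{\|E_i\|_F^2}{1+\|E_i\|_F}\le B_i=\langle\nabla\varphi(E_i),E_i\rangle\le\langle H_i,E_i\rangle ,$$
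and so
$$\|E_i\|_F\le1/3. \tag{15}$$
On the ball of radius $1/3$, the function (13) is $(\tau+\sqrt p+1)$-Lipschitz. Use $B_i\le O_i/(n-1)$ and average over $i$. ∎

We record one more consequence. Since $\langle H_i,P(H_i)\rangle\ge0$, (13) gives $\mathbf{ProxACV}\ge\mathbf{TE}$ without any condition on $\tau$.

## E Proof of Thm. 5: ProxACV selection error

By (1),
$$\mathbf{TE}-\bar\ell_n=D_0-\langle I-S,\Theta_0-I\rangle. \tag{16}$$
To use Prop. 4, we must bound the last term, the optimism of the training error. The hypothesis of the theorem ensures $p\le n/100$. On $\mathcal W$, Lemma 1(a) gives $\operatorname{tr}\Theta_0\le2p$ for all $\lambda$.

### E.1 Bounding the optimism by the loss

Chetverikov et al. (2021) use Stein's formula to bound the support size of the regression Lasso by its prediction error. We obtain a high-probability analogue through a monotone change of variables, of the kind used for Gaussian measures by Üstünel and Zakai (2000).

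**Lemma 11** (Optimism of the graphical Lasso). *Fix $\lambda$ and let $p\le n/100$. With probability at least $1-e^{-L^2}$, if $D_0\ge1/n$ then $\langle I-S,\Theta_0-I\rangle\lesssim D_0$.*

*Proof.* Put $\Delta=\Theta_0-I$. Take the matrices supported on the nonzero entries of the fit in the original coordinates, and let $V$ be this space after whitening. Let $k=\dim V\ge p$. Define
$$X_1=I-S,\qquad X_2=\tfrac{n-p-1}nS^{-1}-I .$$

*Step 1: a small support gives small optimism.* We show that, for $X\in\{X_1,X_2\}$,
$$|\langle X,\Delta\rangle|\lesssim\sqrt{kD_0/n}+D_0. \tag{17}$$

Define $\bar X$ like $X$, after clipping the eigenvalues of $S$ to $[1/2,3/2]$. Then $\bar X=X$ on $\mathcal W$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ shows that $\bar X$ is a $(C/\sqrt n)$-Lipschitz function of $Z$.

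By rotation invariance, $\mathbb E\bar X=\alpha I$. The first diagonal entry of $X$ has the law of $1-\chi_n^2/n$ or $(n-p-1)/\chi^2_{n-p+1}-1$. Both are $O(n^{-1/2})$ with probability $0.9$. Gaussian concentration of the same entry of $\bar X$ then forces $|\alpha|\le C/\sqrt n$. Consequently, for any fixed subspace $U$,
$$\|P_U\bar X\|_F\le C\sqrt{(\dim U+p+x)/n}\quad\text{with probability at least }1-e^{-x}.$$

For each $r\le p$, take an $n^{-2}$-net of the symmetric matrices of rank at most $r$ and Frobenius norm at most $n$. It can be chosen with at most $e^{CprL}$ elements. There are at most $p^{2k}$ support spaces of dimension $k$. A union bound, with failure probability $e^{-L^3}$, gives
$$\|P_U\bar X\|_F\lesssim\sqrt{(k+pr)/n}$$
for all $U=\operatorname{span}(V,I,N')$, over all support spaces $V$, ranks $r$ and net elements $N'$.

Write $\Delta=M_0+N_0$ as in (2), and choose $N'$ to approximate $N_0$, with $r\le4D_0$. Then $\Delta-N'\in U$ and $\|\Delta-N'\|_F\le2\sqrt{D_0}+n^{-2}$. On $\mathcal W$ we have $\|X\|\le1$, so $|\langle X,N'\rangle|\le2D_0+\sqrt p\,n^{-2}$. These bounds prove (17).

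*Step 2: the Jacobian of the fit.* Regard $\Theta_0$ as a function of $S\succ0$. The sets on which its sign pattern in the original coordinates is constant are semialgebraic, so their boundaries have measure zero. In each interior, $\Theta_0\in V$ and $P_V(S-\Theta_0^{-1})$ is constant. By the implicit function theorem, $\Theta_0$ is smooth there with derivative $-J$. Here $J$ vanishes on $V^\perp$, and on $V$ it is the inverse of $A\mapsto P_V(\Theta_0^{-1}A\Theta_0^{-1})$.

At most $6D_0$ eigenvalues of $\Theta_0$ are below $1/2$. The symmetric matrices that annihilate the corresponding eigenvectors form a subspace of codimension at most $6pD_0$. On that subspace, $\langle A,\Theta_0^{-1}A\Theta_0^{-1}\rangle\le4\|A\|_F^2$. Thus $J\succeq0$ has at least $k-6pD_0$ eigenvalues that are at least $1/4$. For $0<s\le1$,
$$\log\det(\mathrm{Id}+sJ)\ge s(k-6pD_0)/5. \tag{18}$$

*Step 3: the support is small.* Comparing the objectives at $S$ and $S'$ gives $\langle\Theta_0(S)-\Theta_0(S'),S-S'\rangle\le0$. Hence $S\mapsto S-s\Delta(S)$ is injective. Let
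$$\omega(S)\propto(\det S)^{(n-p-1)/2}e^{-n\operatorname{tr}S/2}$$
be the Wishart density of $S$, extended by zero off the positive definite cone. Changing variables gives
$$\mathbb E\Big[\frac{\omega(S-s\Delta)}{\omega(S)}\det(\mathrm{Id}+sJ)\Big]\le1 .$$
By Markov's inequality, outside an event of probability $CLe^{-L^3}$, the integrand is at most $e^{L^3}$ for all dyadic $s\in[1/(16p),1]$.

On $\mathcal W$, choose such an $s$ with $1/8<s\,\kappa(\Theta_0)\le1/4$. Use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, followed by (2), to get
$$\log\frac{\omega(S)}{\omega(S-s\Delta)}\le\frac{ns}2\langle X_2,\Delta\rangle+2ns^2\|\Delta\|_F^2\le\frac{ns}2\langle X_2,\Delta\rangle+nsD_0 .$$
Combine this with (17), (18) and $\kappa(\Theta_0)\le2+2D_0\le4nD_0$. We obtain $k\lesssim nD_0+\sqrt{nkD_0}$, and hence $k\lesssim nD_0$. Now apply (17) to $X_1$. ∎

### E.2 Covering the entire path

In whitened coordinates, $\pi(\Theta)=\|\Gamma\Theta\|_1$ for a deterministic linear map $\Gamma$, and
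$$\|\Gamma\Theta\|_2\le\pi(\Theta)\le p\|\Gamma\Theta\|_2 .$$
Let $a_j$ be the singular values of $\Gamma$, put $Q=e^{2n}$, and define
$$\Lambda=\bigcup_{a_j>0}[1/(Qa_j),\,Q/a_j].$$
This set satisfies Assump. 1 for every $\Sigma$.

Intersect $\mathcal W$, the events of Thm. 2 (with $m=n$) and Lemma 10, and the events of (7), (8) and Lemma 11 at every net point. The intersection has probability at least $1-C/p$. On it, $D_0\ge p/(32n)\ge1/n$ for all $\lambda$. Throughout $\Lambda$,
$$|\mathbf{CV}-\bar\ell_n-D_0|\lesssim\eta D_0,\qquad\tau\lesssim p,\qquad\langle I-S,\Theta_0-I\rangle\lesssim D_0. \tag{19}$$
The first bound is the calculation in App. C with $\bar K=2p$. At net points, the second follows from (8) and Lemma 1(a), and the third is Lemma 11. They extend to $\Lambda$ by App. A.3.

By (15), $\tau\lesssim p$ implies $\kappa(\Theta_i)\le4p$. So App. A.3 also extends (19) to every value close to a point of $\Lambda$. We now show that this includes every $\lambda$ with $D(\lambda)\le n$.

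Let such a $\lambda$ lie in a component $\mathcal J$ of $[0,\infty)\setminus\Lambda$. For each $j$, either $ta_j>Q$ for all $t\in\mathcal J$, or $ta_j<1/Q$ for all $t\in\mathcal J$. Split each symmetric matrix as $A=A^++A^-$ along these two groups of singular directions. For $t$ in the closure of $\mathcal J$,
$$t\,\pi(A)\ge Q\|A^+\|_F,\qquad t\,\pi(A^-)\le p\|A\|_F/Q. \tag{20}$$

Let $\Theta$ be one of the fits at $\lambda$, and suppose for now that
$$\|\Theta\|\le4p,\qquad\|\Theta^{-1}\|\le2e^{n+1}. \tag{21}$$
In the notation of App. A.2, $G=w\Theta^{-1}-S^\circ$ lies in $\lambda\partial\pi(\Theta)$, and $\|G\|_F\le Q/2$. Since $\pi$ is a seminorm, $|\langle G,A\rangle|\le\lambda\pi(A)$ for all $A$, and
$$\lambda\pi(\Theta)=\langle G,\Theta^+\rangle+\langle G,\Theta^-\rangle\le\tfrac12\lambda\pi(\Theta)+\lambda\pi(\Theta^-).$$
So $\pi(\Theta)\le2\pi(\Theta^-)$. This also holds at $\lambda=0$, where $\Theta=\Theta^-$. There are two cases.

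- Suppose $\mathcal J$ has a finite right endpoint $\lambda'$, with fit $\Theta'$. Adding (5) at $\lambda$ and at $\lambda'$ gives $wB(\Theta,\Theta')\le\lambda'\pi(\Theta)\le2p\|\Theta\|_F/Q$. This is exponentially small.
- Suppose $\mathcal J=(\lambda',\infty)$. Then $\pi(A^-)=0$ for all $A$, so $\pi(\Theta)=0$ and $G^-=0$. By (20), $\langle G,A\rangle\le\lambda'\pi(A)$ for all $A$, with equality at $\Theta$. Thus $G\in\lambda'\partial\pi(\Theta)$, and $\Theta$ is also the fit at $\lambda'$.

Since $D_0\le n$, (21) holds for $\Theta_0$. The argument above then transfers $\tau\lesssim p$ from $\lambda'$ to $\lambda$. By (15), (21) also holds for every $\Theta_i$. Hence $\lambda$ is close to $\lambda'\in\Lambda$.

### E.3 Putting the pieces together

Whenever $D(\lambda)\le n$, (16) and (19) give $\mathbf{CV}-\mathbf{TE}\lesssim D(\lambda)$. Prop. 4 then gives
$$|\mathbf{ProxACV}-\mathbf{CV}|\lesssim(p/n)D(\lambda).$$
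On this set, both criteria are within $xD(\lambda)$ of $\bar\ell_n+D(\lambda)$, where $x\lesssim\eta$. For $c$ large enough, $x\le1/3$.

Both criteria are always at least $\mathbf{TE}$. If $D(\lambda)>n$, then (16), $\mathcal W$ and $\operatorname{tr}\Theta_0\le2p$ give $\mathbf{TE}>\bar\ell_n+n-2p$. On the other hand, $D(0)\le p$ on $\mathcal W$, so both criteria are at most $\bar\ell_n+2p$ at $\lambda=0$.

Every minimizer therefore lies in $\{\lambda:D(\lambda)\le n\}$, and the infimum of $D$ is unchanged by restriction to this set. The loss ratio is at most $(1+x)/(1-x)\le1+L^c\eta$. ∎

## F Proofs of Props. 6 and 7

**Proof of Prop. 6.** All limits are in probability. Put
$$\mu=-1-\tfrac{1-\gamma}\gamma\log(1-\gamma),\qquad d_0=\tfrac\gamma{1-\gamma}+\mu .$$
Then $0<\gamma+\mu<d_0$. Choose $d_1\in(\gamma+\mu,d_0)$. Let $\Sigma$ consist of $p/2$ diagonal blocks with unit variances and correlation $\varrho$, where $-\frac12\log(1-\varrho^2)=d_1$.

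At $\lambda=0$, work in whitened coordinates, where $\Theta_0=S^{-1}$. The standard Wishart limits $p^{-1}\operatorname{tr}S^{-1}\to(1-\gamma)^{-1}$ and $p^{-1}\log\det S\to\mu$ give
$$D(0)/p\to d_0,\qquad(\mathbf{TE}(0)-\bar\ell_n)/p\to\mu.$$
Each $|y_i|^2/n$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ law, so these ratios converge to $\gamma$ uniformly in $i$. Here $\tilde E_i=H_i$, and (13) equals $n\gamma^2+o(n)$. Thus $(\mathbf{ProxACV}(0)-\bar\ell_n)/p\to\gamma+\mu$.

At $\lambda=n$, work in the original coordinates. With probability tending to one, all entries of the full and leave-one-out sample covariance matrices are smaller than $n$ in magnitude. The optimality conditions then give $\hat\Theta=\operatorname{diag}(1/S_{aa})$. They also show that $\tilde E_i$ is diagonal, with entries $(z_{ia}^2/S_{aa}-1)/(n-1)$. So (13) is $O(L^2)$ uniformly in $i$. Since $\max_a|S_{aa}-1|\to0$, both $D(n)/p$ and $(\mathbf{ProxACV}(n)-\bar\ell_n)/p$ converge to $-p^{-1}\log\det\Sigma=d_1$.

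ProxACV therefore selects $0$ with probability tending to one, and the loss ratio tends to $d_0/d_1>1$. ∎

**Proof of Prop. 7.** Work in the original coordinates with the data fixed, and let $\lambda\downarrow0$. Optimality gives $\hat\Theta^{-1}=S+G$ with $G=O(\lambda)$. Since $S$ is singular, $\log\det\hat\Theta\to\infty$ and $\|\hat\Theta\|\to\infty$. By (2), $D(\lambda)\to\infty$.

Homogeneity of $\pi$ gives
$$\operatorname{tr}(S\hat\Theta)+\lambda\pi(\hat\Theta)=p. \tag{22}$$
Hence $\mathbf{TE}(\lambda)\to-\infty$. It remains to show that the increments (13) stay bounded.

By (22), the off-diagonal entries of $\hat\Theta$ are $O(1/\lambda)$. Since $S_{aa}>0$, so are the diagonal entries. Write $z_i=Sv$. Then $v^\top Sv\le n$, because $v^\top z_i=v^\top Sv\ge(v^\top z_i)^2/n$. Therefore
$$|y_i|^2=v^\top(\hat\Theta^{-1}-2G+G\hat\Theta G)v=v^\top Sv+O(\lambda)\le n+O(\lambda).$$
In particular, $H_i$ and $\tilde E_i$ stay bounded.

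By (22), $\psi(sI)$ is constant for $s\ge-1$. So $-I/(n-1)$ minimizes $\psi$ and is a fixed point of $P$. Firm nonexpansiveness between this point and $H_i$ gives
$$\Big\|\tilde E_i+\frac I{n-1}-\frac{y_iy_i^\top}{2(n-1)}\Big\|_F\le\frac{|y_i|^2}{2(n-1)} .$$
The smallest eigenvalue of $\tilde E_i$ is thus at least $-(n+2)/(2n-2)-O(\lambda)$. For $n\ge5$, this stays bounded away from $-1$. So (13) stays bounded, and $\mathbf{ProxACV}(\lambda)\to-\infty$. ∎
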